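# Nonparametric Identification of Risk Aversion in First-Price Auctions without the Lowest Bids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variation in the number of bidders identifies the utility function in a first-price auction through a recursion that ends at the lowest bid. This paper asks what survives when a fixed fraction of the lowest bids is discarded and left unmodeled. I assume that the retained markups increase with the bid and decrease with competition. With two auction sizes, the Arrow–Pratt coefficient of strictly risk-averse bidders is unidentified at every retained bid. With three sizes whose markup ranges share a point, utility on the retained gains is identified up to location and scale. This holds for all smooth primitives and all but countably many values of one boundary bid. Under an observable noncommutation condition, the criterion function with fixed trimming obeys the $\varepsilon/\log(1/\varepsilon)$ lower bound known for vanishing trimming, and this order is sharp. For the standard model with three sizes, analytic primitives, and a log-concave distribution function, I determine exactly when the trimming has to vanish.

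JEL Classification: C14, D44.

Keywords: First-price auction, risk aversion, nonparametric identification, trimming, functional equations.

## 1 Introduction

Low bids are the part of auction data that is hardest to trust. They rarely win, so mistakes cost little, and some are submitted with no intention of winning. Yet the nonparametric measurement of risk aversion rests on them. Guerre, Perrigne, and Vuong (2009) recover the utility function by comparing two auction sizes along a sequence of quantiles that converges to the lowest bid. Zincenko (2016) turns their compatibility condition into a criterion function over the quantiles $[\varepsilon,1-\varepsilon]$, and obtains consistency by letting $\varepsilon\to0$.

I ask whether the trimming has to vanish. The first-order condition and the exclusion restriction are imposed only on a fixed window of quantiles. A common shift of all retained valuations can then be absorbed by the utility function, so the target is utility up to location and scale. This is enough to determine the Arrow–Pratt coefficient of every retained bidder. Throughout, markups on the window increase with the bid and decrease with competition.

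The first contribution concerns identification. Two auction sizes never suffice. Three sizes generically do, provided that some markup level occurs in all three. The exceptions are real: for any window and any finite list of sizes, some structure is unidentified.

The second contribution concerns estimation. Three sizes define two observable maps between quantiles. If these maps fail to commute on a suitable interval, the lower bound in Lemma 2 of Zincenko (2016) holds with fixed trimming, up to the location constant. The sieve estimator then converges at the first-stage rate times a logarithm.

The third contribution is a classification of the standard model with three sizes, analytic primitives, and a log-concave distribution function. The trimming has to vanish exactly when markups are separable in rank and size and a certain ratio of logarithms is rational. With three consecutive sizes and finite marginal utility at zero, this never happens.

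Like Guerre et al. (2009) and Zincenko (2016), Kim (2015) uses quantiles down to the lowest bid. Campo, Guerre, Perrigne, and Vuong (2011) rely on parametric restrictions, and Lu and Perrigne (2008) on a second auction format. The closest result I know is that of Chen, Gentry, Li, and Lu (2025). They identify the primitives of a model with selective entry up to a bounded constant, using a continuous entry instrument together with variation in potential competition. Here there are only three bid distributions and no instrument.

The proofs draw on several classical ideas. In separable models, the problem reduces to a function with two periods on an interval, and the threshold is that of Fine and Wilf (1965). Commutation is a closure condition of the kind used in conjoint measurement (Krantz, Luce, Suppes, and Tversky, 1971). The counting argument behind Theorem 2 is inspired by Plante's (1975) principle that slow growth produces invariant measures. Related translation-number arguments for partially defined maps appear in Begazo and Saldanha (2004).

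Section 2 sets out the model. Section 3 studies identification and the criterion function. Section 4 treats the standard model, Section 5 the estimator, and Section 6 concludes. Proofs are collected in the appendices.

## 2 Auction Model and Retained Bids

### 2.1 First-Price Auction Model

Symmetric bidders with independent private values compete in first-price auctions of sizes $2\le i_1<\dots<i_J$. Write $n_j=i_j-1$. Covariates are held fixed and suppressed. The utility function satisfies $U(0)=0$, with $U'>0$ and $U''\le0$ on $(0,\infty)$. Let $\lambda=U/U'$. The parameter of interest is $\phi_0=\lambda^{-1}$, which is taken to lie in
$$\mathscr H=\{\phi\in C^2[0,\infty):\ \phi(0)=0,\ 0<\phi'\le1\}.$$

Let $b_j$ be the bid quantile function for size $i_j$. I call its argument the *rank* and, following Zincenko (2016), call $R_j(\alpha)=\alpha b_j'(\alpha)/n_j$ the *markup*. The researcher retains the ranks in a *window* $W=[a,\bar a]$, where $0<a<\bar a\le1$.

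**Assumption 1.** *Each $b_j$ is $C^1$ on $W$ with $b_j'>0$. There is $v\in C^2(W)$ with $v'>0$ such that*
$$v(\alpha)=b_j(\alpha)+\phi_0[R_j(\alpha)]\qquad\text{for all }\alpha\in W\text{ and all }j.\tag{1}$$

**Assumption 2.** *On $W$, $R_1>\dots>R_J$ and $R_j'>0$ for all $j$.*

Equation (1) is the first-order condition, with a value quantile function $v$ common to all sizes. Assumption 2 involves only observables.

### 2.2 Discarded Bids

Nothing is assumed outside $W$. Low valuations may depend on the auction size, and low bids need not be optimal. What is maintained is that a given retained rank corresponds to the same valuation in every size.

Equation (1) is equivalent to
$$\alpha b_j'(\alpha)=n_j\lambda[v(\alpha)-b_j(\alpha)].\tag{2}$$
In particular, $R_j=\lambda(v-b_j)$ is $C^2$. Given $(\phi_0,v)$, the discarded bids affect the retained ones only through the *starting bids* $b_j(a)$.

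## 3 Nonparametric Identification

### 3.1 Population Criterion Function

Zincenko's criterion function, evaluated on the fixed window, is
$$Q(\phi)=\sum_{j=2}^J\sup_{W}\big|b_j-b_1+\phi(R_j)-\phi(R_1)\big|.$$
Let $\mathcal R=\bigcup_jR_j(W)$. For a function $\psi$ on $[0,\infty)$, define
$$q(\psi)=\sum_{j=2}^J\sup_W|\psi(R_j)-\psi(R_1)|,\qquad d(\psi)=\sup_{\mathcal R}\psi-\inf_{\mathcal R}\psi.$$
By (1), $Q(\phi)=q(\phi-\phi_0)$. The quantity $d(\phi-\phi_0)$ measures the error up to an additive constant.

**Definition 1.** *The window* identifies *if $q(\psi)=0$ implies $d(\psi)=0$ for every $C^1$ function $\psi$. It is* stable *if there is $C<\infty$ such that*
$$d(\psi)\le C\,q(\psi)\log[2+1/q(\psi)]\tag{3}$$
*for every 1-Lipschitz $\psi$. The right-hand side is zero when $q(\psi)=0$.*

A stable window identifies. When the window identifies, $\phi_0$ on $\mathcal R$ and $v$ on $W$ are known up to the same constant. Because $0<\phi_0(u)\le u$, this constant lies in an interval of length $R_J(a)$. It does not enter the Arrow–Pratt coefficient of a retained bidder:
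$$A_j(\alpha)\equiv-\frac{U''}{U'}\big[v(\alpha)-b_j(\alpha)\big]=\frac{1/\phi_0'[R_j(\alpha)]-1}{R_j(\alpha)}.\tag{4}$$

The counterexamples below all use $C^2$ functions $\psi$. Under strict risk aversion, such functions yield observationally equivalent structures, even if the discarded bids are required to be optimal.

**Observation 1.** *Let Assumption 1 hold with $\phi_0'<1$ on $(0,\infty)$. Suppose that all bids of size $i_j$ are equilibrium bids for a value quantile function $v_j\in C^1[0,1]$, with $v_j'>0$ and $v_j=v$ on $W$. Let $\psi\in C^2$ satisfy $q(\psi)=0$. Then, for small $|t|$, the same bids are equilibrium bids for a concave utility whose parameter equals $\phi_0+t\psi$ on $\mathcal R$, and for value quantile functions that again coincide on $W$.*

To see this, modify $\psi$ off $\mathcal R$ so that it has compact support in $(0,\infty)$. For small $|t|$, we have $\phi_0+t\psi\in\mathscr H$, and $\tilde v_j=v_j+t\psi(R_j)$ is strictly increasing. In the new structure, consider the payoff of rank $\alpha$ from a bid $b_j(\alpha')$ below its value. Its derivative in $\alpha'$ has the sign of $\tilde v_j(\alpha)-\tilde v_j(\alpha')$, so $\alpha'=\alpha$ is optimal. Taking $\psi=1$ shows that the additive constant cannot be recovered.

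### 3.2 Two versus Three Auction Sizes

For $J\ge3$, I state conditions for the three smallest sizes. Any triple can be used, since $|\psi(R_j)-\psi(R_k)|\le q(\psi)$ on $W$ for all $j,k$.

The window *overlaps* if the three markup ranges share a point, that is, if
$$R_1(a)\le R_3(\bar a).\tag{5}$$
Define the observable maps
$$\sigma=R_2^{-1}\circ R_1,\qquad\tau=R_3^{-1}\circ R_2,$$
wherever both argument and value lie in $W$. Each sends a rank to the higher rank that earns the same markup in the next auction size. A *chain* is a nonempty finite composition of the maps $\tau$ and $\sigma^{-1}$.

**Lemma 1.** *Under Assumptions 1–2, if the window overlaps but does not identify, then some chain equals the identity on a nondegenerate interval.*

*Proof.* See Appendix A.1. □

Such an exact coincidence is destroyed by moving a starting bid.

**Theorem 1.** *Under Assumptions 1–2, the following statements hold.*

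1. *Let $J=2$. For every $u^*\in\mathcal R$, there is $\psi\in C^2$ with $q(\psi)=0$ and $\psi'(u^*)\ne0$.*

2. *Let $J=3$ and fix $(W,\phi_0,v,b_1,b_2)$. Let $\mathcal B$ be the set of starting bids $\beta=b_3(a)$ for which the solution of (2) satisfies Assumptions 1–2 and (5).*

   (a) *The window identifies for all but countably many $\beta\in\mathcal B$.*

   (b) *For Lebesgue-almost every $\beta\in\mathcal B$, there is $C<\infty$ such that*
   $$d(\psi)\le Cq(\psi)^{1/7}\quad\text{for all }\psi\in C^2\text{ with }|\psi'|,|\psi''|\le1.\tag{6}$$

*Proof.* See Appendix A.2. □

By (4) and Observation 1, two sizes leave $A_j(\alpha)$ unidentified at every retained bid under strict risk aversion, however little is trimmed. Part 2 imposes no genericity on the utility function or on the valuations. By continuous dependence in (2), $\mathcal B$ contains a neighborhood of every member at which (5) is strict. The exponent $1/7$ has not been optimized.

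Adding sizes cannot remove all exceptions.

**Proposition 1.** *For every window and every finite list of sizes, there is a structure that satisfies Assumptions 1–2, $\phi_0'<1$, and $R_1(a)<R_J(\bar a)$, and for which the window does not identify.*

*Proof.* See Appendix A.3. □

### 3.3 A Lower Bound for the Criterion Function

**Condition N.** *For some $\gamma\in\{\sigma,\tau\}$ and some $x_0$ in its domain, $\sigma\circ\tau$ and $\tau\circ\sigma$ are both defined, and differ, at every point of $[x_0,\gamma(x_0)]$.*

This condition depends only on the retained bids.

**Theorem 2.** *Under Assumptions 1–2, the following statements hold.*

1. *If $J\ge3$ and Condition N holds, the window is stable.*

2. *For every $J\ge2$ and integer $S\ge1$, there are $c>0$ and smooth functions $\psi_m$, whose first $S+1$ derivatives tend to zero uniformly, such that $d(\psi_m)>0$ and $d(\psi_m)\ge c\,q(\psi_m)\log[2+1/q(\psi_m)]$.*

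*Proof.* See Appendix A.4. □

Part 1 gives a constant $c>0$ such that, for $\phi\in\mathscr H$ and small $\varepsilon$,
$$d(\phi-\phi_0)\ge\varepsilon\ \Longrightarrow\ Q(\phi)\ge c\,\frac{\varepsilon}{\log(1/\varepsilon)}.$$
This is the order in Lemma 2 of Zincenko (2016), but the window no longer expands as $\varepsilon\to0$. Part 2 shows that the logarithm in (3) cannot be removed.

The mechanism is different from the one in that lemma. There, the logarithm counts the steps needed to approach the lowest bid. Here, noncommutation forces the number of oscillations of an almost invariant function to grow geometrically, and a Lipschitz function has room for only logarithmically many rounds of growth.

## 4 Fixed Trimming in the Standard Model

When all bidders play the standard equilibrium, the starting bids are determined by the primitives and could be among the exceptions in Theorem 1. This section settles that case for analytic primitives.

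**Assumption 3.** *For every size, values have the same c.d.f. $F$ on $[\underline v,\bar v]$. This c.d.f. is log-concave, and its density $f$ is positive and real analytic on $[\underline v,\bar v]$. The function $\lambda$ is real analytic on $[0,\bar v-\underline v]$. With $v=F^{-1}$, equation (2) holds on $(0,1]$, and $b_j(0+)=\underline v$.*

Let $\theta=1/\lambda'(0)\in(0,1]$. If marginal utility at zero is finite, then $\theta=1$. For $U(y)=y^\theta$, the two uses of $\theta$ agree.

**Lemma 2.** *Under Assumption 3, each $R_j$ is analytic on $[0,1]$, with $R_j(0)=0$ and $R_j'(0)=v'(0)/(n_j+\theta)$. Assumptions 1–2 hold on every window.*

*Proof.* See Appendix A.5. □

Define
$$\xi_1=\log\frac{n_2+\theta}{n_1+\theta},\qquad\xi_2=\log\frac{n_3+\theta}{n_2+\theta}.$$
Call the structure *separable* if there are analytic functions $\kappa$ on $[0,1]$ and $h$ on $[0,R_1(1)]$, vanishing at zero and with positive derivatives, such that
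$$h[R_j(\alpha)]=\frac{\kappa(\alpha)}{n_j+\theta},\qquad j=1,2,3.\tag{7}$$

**Theorem 3.** *Under Assumption 3 with $J=3$, the following statements hold.*

1. *If $\xi_1/\xi_2$ is irrational, every overlapping window identifies.*

2. *If the structure is not separable, then for each $a_1\in(0,1]$ there is $a_0\in(0,a_1)$ such that every window containing $[a_0,a_1]$ satisfies Condition N and is stable. The structure is not separable whenever*
$$\frac{f'(\underline v)}{f(\underline v)}\neq\frac{\lambda''(0)}{\lambda'(0)}.\tag{8}$$

3. *If the structure is separable, a window identifies if and only if it overlaps and $\xi_1/\xi_2$ is irrational. No window is stable.*

*Proof.* See Appendix A.6. □

Thus some fixed trimming identifies unless the structure is separable and $\xi_1/\xi_2$ is rational. Some fixed trimming is stable if and only if the structure is not separable.

For example, take uniform values on $[0,1]$ and $U(y)=\sqrt y$, so that $R_j(\alpha)=\alpha/(n_j+1/2)$. With 2, 3, and 4 bidders, the window $[a,1]$ identifies exactly when $a\le3/7$. With 5, 8, and 13 bidders, $\xi_1=\xi_2$ and no window identifies. In contrast, the truncated exponential design in Zincenko's simulations satisfies (8) with each of his four utility functions. Adding any third size to that design makes all sufficiently small fixed trimmings stable.

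**Proposition 2.** *Let Assumption 3 hold and let the sizes be consecutive integers. If $J=3$ and $\theta$ is rational, or if $J=4$, then every window with $R_1(a)\le R_J(\bar a)$ identifies.*

*Proof.* See Appendix A.7. □

## 5 The Estimator and Its Rate of Convergence

Let $L$ be the number of auctions and let $\delta_L\to0$ be a positive sequence.

**Assumption 4.** *Estimators $\hat b_j$ and $\hat R_j\ge0$ satisfy $\sup_W(|\hat b_j-b_j|+|\hat R_j-R_j|)=O_P(\delta_L)$. The sieves $\mathscr H^{(L)}\subset\mathscr H$ satisfy $\inf_{\phi\in\mathscr H^{(L)}}d(\phi-\phi_0)=O(\delta_L)$. The second derivatives of $\phi_0$ and of all sieve members are bounded by a common constant.*

Let $\hat Q$ be $Q$ evaluated at $(\hat b_j,\hat R_j)$, and let $\hat\phi$ minimize $\hat Q$ over $\mathscr H^{(L)}$ to within $\delta_L$. This is Zincenko's estimator with the trimming held fixed. Set $\hat v=\hat b_1+\hat\phi(\hat R_1)$, define $\hat A_j$ by substitution in (4), and write $d_L=d(\hat\phi-\phi_0)$.

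**Proposition 3.** *Let Assumptions 1, 2, and 4 hold, and let the window identify.*

1. *We have $d_L=o_P(1)$. Under (6), $d_L=O_P(\delta_L^{1/7})$. If the window is stable, $d_L=O_P[\delta_L\log(1/\delta_L)]$.*

2. *We have $\inf_c\sup_W|\hat v-v-c|\le d_L+O_P(\delta_L)$ and $\sup_W|\hat A_j-A_j|=O_P(d_L^{1/2}+\delta_L)$.*

*Proof.* See Appendix A.8. □

Consider the sampling framework of Zincenko (2016), with $D$ covariates and smoothness $S$. If $\bar a<1$, the retained bids stay away from the boundary of the support. Ordinary kernel estimators then give $\delta_L=(\log L/L)^{(S+1)/(2S+D+3)}$; see Guerre, Perrigne, and Vuong (2000) and Marmer and Shneyerov (2012). On a stable window, $\hat\phi$ attains this rate up to a logarithm for every $D$. Zincenko obtains this exponent for $D\le1$ and a smaller one for general $D$, although his target includes the additive constant.

## 6 Concluding Remarks

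With two auction sizes, the lowest bids are indispensable for measuring strict risk aversion nonparametrically. With monotone and overlapping markups, a third size generically replaces them, apart from one location constant. The third size therefore does more than supply overidentifying restrictions.

Several questions remain. The analysis does not cover nonmonotone markups, or an unknown share of discarded bidders that varies with the auction size. The rates in Section 5 are upper bounds, and I do not claim that they are minimax. Finite-sample performance has not been studied, and the constant in (3) may be large near a separable structure.

## A Appendix: Proofs

The following facts hold under (5), which is implied by Condition N.

For $g\in\{\sigma,\tau\}$, the map $g$ is an increasing homeomorphism from $[a,g^{-1}(\bar a)]$ onto $[g(a),\bar a]$. The difference $g(x)-x$ is positive and bounded away from zero. Hence there is $\ell_0$ such that every orbit of $\sigma$, and every orbit of $\tau$, has at most $\ell_0$ points. Since $R_2[\sigma(a)]\le R_3(\bar a)$,
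$$\operatorname{dom}\tau\,\cup\,\operatorname{dom}\sigma^{-1}=W.\tag{A.1}$$

Given $\psi$, put $w=\psi\circ R_2$ and $\rho=\max_Ww-\min_Ww$. For any $\delta\ge q(\psi)$,
$$|w\circ g-w|\le\delta\ \text{ on }\operatorname{dom}g\ \text{ for }g\in\{\sigma^{\pm1},\tau^{\pm1}\},\qquad d(\psi)\le\rho+2\delta.\tag{A.2}$$

### A.1 Proof of Lemma 1

Let $q(\psi)=0<d(\psi)$. By (A.2), $w$ is nonconstant and invariant under $\tau$ and $\sigma^{-1}$. By Sard's theorem, $w$ attains a regular value $c\notin\{w(a),w(\bar a)\}$. The set $w^{-1}(c)$ is finite and interior to $W$.

By (A.1), either $\tau$ or $\sigma^{-1}$ can be applied at each point of this set, and the image is again in the set. Hence some chain $\omega$ fixes a point $x$ of the set. All intermediate points are interior to $W$, so $\omega$ is defined and continuous near $x$. Since $w\circ\omega=w$ and $w$ is injective near $x$, the chain is the identity near $x$.

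### A.2 Proof of Theorem 1

**1.** Extend $H=R_2\circ R_1^{-1}$ to a $C^2$ diffeomorphism of $\mathbb R$ with $u-H(u)$ positive and bounded away from zero. Choose a smooth $\chi$ with $\chi'(u^*)\ne0$, supported in an interval around $u^*$ that is disjoint from its image under $H$. The sum $\psi=\sum_{k\in\mathbb Z}\chi\circ H^k$ is locally finite, equals $\chi$ near $u^*$, and satisfies $\psi\circ H=\psi$.

**2(a).** Index the objects that depend on the starting bid by $\beta$. The map $\sigma$ does not depend on it. Let $\Lambda$ be the maximum of $\lambda'$ on $[0,\phi_0(R_1(\bar a))]$. For $\beta<\beta'$ in $\mathcal B$, equation (2), Gronwall's inequality, and $\lambda'\ge1$ give
$$R_3^\beta-R_3^{\beta'}\ge b_3^{\beta'}-b_3^\beta\ge e^{-n_3\Lambda/a}(\beta'-\beta),\qquad0<(R_3^\beta)'\le\Lambda\max_Wv'.$$
Let $x\le x'$, and suppose that $z=\tau_\beta(x)$ and $z'=\tau_{\beta'}(x')$ are defined. Then $R_3^\beta(z)\le R_3^{\beta'}(z')$, so $R_3^\beta(z')-R_3^\beta(z)\ge R_3^\beta(z')-R_3^{\beta'}(z')$. Therefore
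$$\tau_{\beta'}(x')-\tau_\beta(x)\ge c_0(\beta'-\beta),\tag{A.3}$$
where $c_0>0$ does not depend on $(\beta,\beta',x,x')$.

If identification fails at $\beta$, Lemma 1 gives a chain $\omega$ and a rational $x$ with $\omega_\beta(x)=x$. The chain contains $\tau$, because $\sigma^{-1}$ lowers ranks. By (A.3), $\omega_\beta(x)$ is strictly increasing in $\beta$ where defined. Each of the countably many pairs $(\omega,x)$ thus accounts for at most one $\beta$.

**2(b).** The proof uses a quantitative version of Lemma 1. For positive integers $e,e'$, define a chain $\omega^{e,e'}$ of length $e+e'$ as follows. Start from the index $i=1+e'$. If $i\le e$, apply $\tau$ and replace $i$ by $i+e'$. Otherwise, apply $\sigma^{-1}$ and replace $i$ by $i-e$. This rule adds $e'$ modulo $e+e'$. The index therefore returns to $1+e'$, and the last map applied is $\tau$.

**Lemma A.1.** *Let Assumptions 1–2 and (5) hold, and let $K\ge1$. The following is true for all sufficiently large integers $m$. If $|w'|,|w''|\le K$, $\rho\ge(K+32)/m$, and $q(\psi)\le m^{-7}$, then there are $e,e'$ with $e+e'\le2Km$ and $x\in W\cap(Km^2)^{-1}\mathbb Z$ such that $|\omega^{e,e'}(x)-x|\le2Km^{-5}$.*

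*Proof.* See Appendix B.1. □

For $\psi$ as in (6), the derivatives $w'$ and $w''$ have a bound $K\ge1$ that depends only on $R_2$. Let $\mathcal B_m$ be the set of $\beta$ for which a triple $(e,e',x)$ as in the lemma exists.

There are $O(m^4)$ possible triples. The last map in each chain is $\tau$, so by (A.3) each triple accounts for a set of diameter at most $4Km^{-5}/c_0$. Hence $\mathcal B_m$ has outer measure $O(1/m)$.

By the Borel–Cantelli lemma, almost every $\beta$ lies in only finitely many of the sets $\mathcal B_{2^k}$. For such $\beta$ and all large $m=2^k$, the inequality $q(\psi)\le m^{-7}$ implies $\rho<(K+32)/m$. With (A.2), this gives (6) for small $q(\psi)$. Since $d(\psi)$ is bounded, enlarging $C$ covers the remaining values.

### A.3 Proof of Proposition 1

Choose $\phi_0\in\mathscr H$ with $\phi_0'<1$ and $\phi_0(u)=\log u$ for $u\ge2$. For $M\ge4n_J$, set
$$z(\alpha)=\frac M4\Big(\frac a\alpha\Big)^M,\qquad v=\log\frac Mz,\qquad b_j=\log\Big(1+\frac{n_j}z\Big).$$
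Then $R_j=M/(z+n_j)\ge2$ on $W$, and Assumptions 1–2 hold. For large $M$, we have $z(a)-z(\bar a)>n_J-n_1$, which means $R_1(a)<R_J(\bar a)$.

Let $\psi$ be smooth with $\psi(u)=\sin(2\pi M/u)$ for $u\ge2$. Because each $n_j$ is an integer, $\psi(R_j)=\sin(2\pi z)$ for all $j$. Thus $q(\psi)=0<d(\psi)$.

### A.4 Proof of Theorem 2

**1.** Let $\psi$ be 1-Lipschitz, so that $w$ is $K$-Lipschitz with $K=\max\{1,\max_WR_2'\}$. Take any positive $\delta\ge q(\psi)$, and assume $\rho>0$. The constants $\ell_1$, $\ell$, and $C_0$ below depend only on $\sigma$, $\tau$, and the interval in Condition N.

*Step 1: A path.* Write $X=[x_0,\gamma(x_0)]$. By continuity, the two maps can be labeled $g_1,g_2$ so that $g_1g_2>g_2g_1$ on $X$. Their ranges are terminal segments of $W$. Hence the commutator $G=g_1^{-1}g_2^{-1}g_1g_2$ is defined on $X$, and $G(x)\ge x+\eta$ there for some $\eta>0$.

Starting from any $z\in X$, apply $G$ when the current point is in $X$, and $\gamma^{-1}$ when it is above $X$. Stop after the second move of the latter kind. The final point $z'$ satisfies $z'\ge x_0$. The path uses at most $\ell_1=8\lceil1/\eta\rceil+2$ elementary steps $\sigma^{\pm1},\tau^{\pm1}$. Put $\ell=\ell_0+\ell_1+2$.

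*Step 2: Counting oscillations.* Let $k^*=\lfloor\rho/(4\delta)\rfloor$. For $0\le k\le k^*$, call $x$ *$k$-high* if $w(x)\ge\max w-k\delta$, *$k$-low* if $w(x)\le\min w+k\delta$, and *$k$-marked* in either case.

Let $N_k[x,y]$ be the largest number of switches between high and low along an increasing sequence of $k$-marked points in $[x,y]$. Set $N_k=N_k[a,\bar a]$. These counts are nondecreasing in $k$. High and low values differ by at least $\rho/2$, so
$$1\le N_k\le2K/\rho.\tag{A.4}$$

The counts have two further properties.

(i) If $y\in[x,z]$ is $k$-marked, then $N_k[x,z]=N_k[x,y]+N_k[y,z]$. Indeed, inserting $y$ into a sequence never reduces its number of switches.

(ii) For $k<k^*$, each $g\in\{\sigma^{\pm1},\tau^{\pm1}\}$ maps $k$-high points to $(k+1)$-high points, and likewise for low points. This follows from (A.2). Hence $N_k[x,y]\le N_{k+1}[gx,gy]$ whenever $[x,y]\subset\operatorname{dom}g$.

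*Step 3: The maps almost translate the count.* Fix $k$ with $k+\ell\le k^*$. Put $\Delta=N_{k+\ell}-N_k$ and $\nu(x)=N_{k+\ell}[a,x]$.

Let $k\le l\le k+\ell$, and let $x\le y$ be $l$-marked. Cut $W$ at $x$ and $y$. Between stages $l$ and $k+\ell$, none of the three counts decreases, and their sum increases by at most $\Delta$. By (i),
$$0\le\nu(y)-\nu(x)-N_l[x,y]\le\Delta.\tag{A.5}$$

Now take $l=k+\ell-2$, and call the $l$-marked points *good*. For $g\in\{\sigma,\tau\}$ and good $x\le y$ in its domain, (ii) and (A.5) give
$$\nu(gy)-\nu(gx)\ge N_{l+1}[gx,gy]\ge N_l[x,y]\ge\nu(y)-\nu(x)-\Delta,$$
$$\nu(y)-\nu(x)=N_{l+2}[x,y]\ge N_{l+1}[gx,gy]\ge\nu(gy)-\nu(gx)-\Delta.$$
Consequently there is $p_g\ge0$ such that
$$p_g\le\nu(gx)-\nu(x)\le p_g+\Delta\quad\text{for all good }x\in\operatorname{dom}g.\tag{A.6}$$

*Step 4: The translation is small.* Let $z_1<\dots<z_r$ be the full $\gamma$-orbit of a maximizer of $w$. All its points are $\ell_0$-high. It contains a point $z\in X$, and $2\le r\le\ell_0$ because $X\subset\operatorname{dom}\gamma$.

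Follow the path of Step 1 from $z$ to $z'$. Every point visited is good. When (A.6) is summed along the path, the terms $p_\sigma$ and $p_\tau$ cancel within each commutator. Thus
$$\nu(z')\le\nu(z)-2p_\gamma+\ell_1\Delta.$$

We also have $\nu(z)\le\nu(z')+p_\gamma+\Delta$. If $z'\ge z$, this holds because $\nu$ is nondecreasing. If $z'<z$, then $z'\in X$ and $\gamma(z')\ge z$, so it follows from (A.6). The two inequalities yield $p_\gamma\le(\ell_1+1)\Delta$.

*Step 5: Geometric growth.* Cut $W$ at $z_1,\dots,z_r$ and count at stage $k+\ell_0$. By (A.6), each interval $[z_i,z_{i+1}]$ contributes at most $p_\gamma+\Delta$. By (ii), so do the two end intervals, because $\gamma([a,z_1])\subset[z_1,z_2]$ and $\gamma^{-1}([z_r,\bar a])\subset[z_{r-1},z_r]$. Therefore $N_k\le C_0\Delta$ with $C_0=(\ell_0+1)(\ell_1+2)$. Equivalently,
$$N_{k+\ell}\ge(1+1/C_0)N_k.$$

Iterating and using (A.4), we obtain $(1+1/C_0)^{\lfloor k^*/\ell\rfloor}\le2K/\rho$. Since $\rho<4\delta(k^*+1)$ and $\rho\le K$, it follows that $\rho\le C\delta\log(2K/\rho)$. Either $\rho\le\delta$, or the logarithm is at most $\log(2K/\delta)$. Use (A.2) and let $\delta\downarrow q(\psi)$ to obtain (3).

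**2.** For $j\ge2$, extend $H_j=R_j\circ R_1^{-1}$ to increasing bijections of $\mathbb R$. Choose the extensions so that they and their inverses are $\Lambda$-Lipschitz for some $\Lambda\ge1$. Fix $u_0\in R_1(W)$, and for small $\delta>0$ put $t=\delta^{1/(2S+2)}$.

Consider finite paths made of jumps $H_j^{\pm1}$, each costing one, and slides, each costing its length divided by $t$. Let $\Gamma(u)$ be the infimum cost of reaching $u$ from $u_0$. Then $\Gamma$ is $(1/t)$-Lipschitz and $|\Gamma\circ H_j-\Gamma|\le1$.

If $\Gamma(u)<n$, then $u$ is within $n\Lambda^nt$ of the image of $u_0$ under one of at most $(2J)^n$ sequences of jumps. Take $n=\lfloor\log(1/t)/[2\log(2J\Lambda)]\rfloor$. The set of such $u$ has measure at most $2n\sqrt t$, which tends to zero. Hence, for small $\delta$, we have $\Gamma\ge n$ somewhere on $R_1(W)$.

Let $\psi$ be the convolution of $\delta\Gamma$ with a fixed smooth probability kernel rescaled to $[-t,t]$. Then $|\psi-\delta\Gamma|\le\delta$, and $|\psi^{(s)}|\le C\delta t^{-s}\le C\sqrt\delta$ for $1\le s\le S+1$. Moreover, $q(\psi)\le3J\delta$ and $d(\psi)\ge(n-2)\delta$. Since $n$ is of order $\log(1/\delta)$ and $x\log(2+1/x)$ is increasing, letting $\delta\to0$ proves the claim.

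### A.5 Proof of Lemma 2

Let $m(\alpha)=\alpha v'(\alpha)=(F/f)[v(\alpha)]$, which is nondecreasing by log-concavity. The gain $y_j=v-b_j$ solves
$$\alpha y_j'=m-n_j\lambda(y_j),\qquad y_j(0+)=0.\tag{A.7}$$

I use the Briot–Bouquet theorem (Hille, 1976, ch. 11). It states that $\alpha y'=\Phi(\alpha,y)$ has a solution that is analytic and vanishes at zero, provided that $\Phi$ is analytic at the origin, $\Phi(0,0)=0$, and $\partial_y\Phi(0,0)$ is not a positive integer. Here $\partial_y\Phi(0,0)=-n_j/\theta$, and the analytic solution has slope $\theta v'(0)/(n_j+\theta)>0$.

Because $\lambda$ is increasing, the absolute difference of two solutions of (A.7) is nonincreasing. The analytic solution is therefore $y_j$. Analyticity on $(0,1]$ is standard, and $R_j=\lambda(y_j)$ has the stated slope.

Next, $z=\alpha y_j'$ is positive near zero and satisfies $z'\ge-n_j\lambda'(y_j)z/\alpha$. It stays positive, so $R_j'>0$. Finally, $y_j>y_{j+1}$ near zero. At a first meeting point, (A.7) would give $(y_j-y_{j+1})'>0$, which is impossible.

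### A.6 Proof of Theorem 3

On $[0,1]$, define $s=R_1^{-1}\circ R_2$ and $t=R_2^{-1}\circ R_3$. These maps extend $\sigma^{-1}$ and $\tau^{-1}$. They are analytic with positive derivatives, fix zero, and lie below the identity elsewhere. By Lemma 2, $s'(0)=e^{-\xi_1}$ and $t'(0)=e^{-\xi_2}$.

**1.** If an overlapping window does not identify, some chain is the identity on an interval $[x_1,x_2]$. Write it in terms of $s$ and $t^{-1}$. By monotonicity, it is then defined and analytic on $[0,x_2]$, so it is the identity there. Differentiating at zero gives $k_1\xi_1=k_2\xi_2$, where $k_1$ and $k_2$ count the two maps and are not both zero. Hence $\xi_1/\xi_2$ is rational.

**2.** I first show that $s\circ t=t\circ s$ implies separability. By Koenigs's theorem (Milnor, 2006, §8), the limit $\kappa=\lim_ke^{k\xi_1}s^k$ exists and is analytic near zero. It satisfies $\kappa(0)=0$, $\kappa'(0)=1$, and $\kappa\circ s=e^{-\xi_1}\kappa$. The last identity extends $\kappa$ to $[0,1]$ with $\kappa'>0$.

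If the maps commute, then $\kappa\circ t=\lim_ke^{k\xi_1}\,t\circ s^k=e^{-\xi_2}\kappa$. Thus (7) holds with $h=\kappa\circ R_1^{-1}/(n_1+\theta)$.

For a nonseparable structure, the analytic function $s^{-1}\circ t^{-1}-t^{-1}\circ s^{-1}$ is therefore not identically zero near zero. It has no zeros on some interval $(0,\epsilon)$. Choose $x_0>0$ so small that $[x_0,s^{-1}(x_0)]$ lies in this interval and both compositions map it below $a_1$. Condition N holds on every window containing $[x_0,a_1]$, and Theorem 2 gives stability.

For (8), write $R_j(\alpha)=r_j\alpha(1+c_j\alpha)+O(\alpha^3)$. Equation (A.7) reads $\alpha v'=n_jR_j+\alpha\phi_0'(R_j)R_j'$. Its terms of orders one and two give $v'(0)=(n_j+\theta)r_j$ and
$$[v'(0)+\theta r_j]\,c_j=v''(0)-\phi_0''(0)r_j^2.$$

Under separability, expanding $R_j=h^{-1}[\kappa/(n_j+\theta)]$ shows that $c_j=A+Br_j$ for constants $A$ and $B$. The polynomials $[v'(0)+\theta r](A+Br)$ and $v''(0)-\phi_0''(0)r^2$ then agree at three distinct points, and hence everywhere. At $r=-v'(0)/\theta$, we obtain
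$$\frac{v''(0)}{v'(0)^2}=\frac{\phi_0''(0)}{\theta^2}.$$
The two sides equal $-f'(\underline v)/f(\underline v)$ and $-\lambda''(0)/\lambda'(0)$, so (8) fails.

**3.** Define
$$x(\alpha)=\log\frac{\kappa(\alpha)}{\kappa(a)},\qquad Z(u)=\log\frac{(n_1+\theta)h(u)}{\kappa(a)},\qquad T=x(\bar a),\qquad P=\xi_1+\xi_2.$$
By (7), $Z(R_1)=x$, $Z(R_2)=x-\xi_1$, and $Z(R_3)=x-P$. Here $x$ ranges over $[0,T]$, and overlap means $T\ge P$. I take $\psi=\Psi\circ Z$ on $[R_3(a),R_1(\bar a)]$, extended smoothly.

If $T\ge P$ and $\xi_1/\xi_2$ is irrational, part 1 applies. If the ratio is rational, a sine function with periods $\xi_1$ and $\xi_2$ gives $q(\psi)=0<d(\psi)$.

Suppose that $T<P$ and the ratio is irrational. On the circle $\mathbb R/P\mathbb Z$, the points $x_k=T/2+k\xi_1$ are distinct, and both half-orbits are dense. Choose $k_-<0<k_+$ with $x_{k_\pm}\in(T,P)$. For a narrow smooth bump $\chi$ at zero on the circle, put
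$$\Psi(x)=\sum_{k=k_-}^{k_+-1}\chi(x-x_k).$$
This function has period $P$ and is nonconstant near $T/2$. The difference $\Psi(x)-\Psi(x-\xi_1)=\chi(x-x_{k_-})-\chi(x-x_{k_+})$ vanishes on $[0,T]$. Again $q(\psi)=0<d(\psi)$.

Finally, by Dirichlet's approximation theorem, $M\xi_2/\xi_1$ is within $1/M$ of an integer for infinitely many positive integers $M$. Take $\Psi(x)=M^{-2}\cos(2\pi Mx/\xi_1)$. For large such $M$, the function $\psi$ is 1-Lipschitz, $d(\psi)=2M^{-2}$, and $q(\psi)\le2\pi M^{-3}$. This contradicts (3).

### A.7 Proof of Proposition 2

Every consecutive triple of sizes overlaps. By Theorem 3.1, it suffices to find one whose ratio $\xi_1/\xi_2$ is irrational.

Let $J=3$, and write $n_2+\theta=p/r$ in lowest terms, so that $p\ge2$. A rational ratio would give $p^{k+l}=(p-r)^k(p+r)^l$ for positive integers $k,l$. Any prime dividing $p$ would then divide $r$, a contradiction.

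For $J=4$, the claim amounts to the fact that a nonconstant positive geometric progression contains no four distinct terms in arithmetic progression. I believe this is known and include a proof.

If both ratios are rational, then $(n_j+\theta)/(n_1+\theta)=\zeta^{k_j}$ for some $\zeta>1$ and integers $0=k_1<k_2<k_3<k_4$. The sequence $\zeta^{k_j}$ has vanishing second differences. In particular, $\zeta^{k_3}-2\zeta^{k_2}+1=0$, so $\zeta$ is an algebraic unit. It therefore has a conjugate $\tilde\zeta$ with $|\tilde\zeta|^2=\zeta^{-\mu}$ for some $\mu>0$.

The sequence $\tilde\zeta^{k_j}$ also has vanishing second differences, so $|\tilde\zeta^{k_j}|^2$ is a polynomial of degree at most two in $j$. But it equals $[(n_j+\theta)/(n_1+\theta)]^{-\mu}$, whose third difference is strictly negative. This is a contradiction.

### A.8 Proof of Proposition 3

**1.** The first step follows Lemma 4 and Theorem 1 of Zincenko (2016). Members of $\mathscr H$ are 1-Lipschitz, so $\sup_{\mathscr H}|\hat Q-Q|=O_P(\delta_L)$. Also, $Q(\phi)\le(J-1)d(\phi-\phi_0)$. Approximate minimization therefore gives $q(\psi)=O_P(\delta_L)$ for $\psi=\hat\phi-\phi_0$.

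The two rates follow from (3) and from (6), the latter applied to a fixed multiple of $\psi$. For consistency, the possible errors $\psi$ form a relatively compact subset of $C^1[0,R_1(\bar a)]$ by the Arzelà–Ascoli theorem. By identification, $q$ is bounded away from zero on the part of this set where $d\ge\varepsilon$, for each $\varepsilon>0$.

**2.** The first bound follows from
$$\hat v-v=(\hat b_1-b_1)+[\hat\phi(\hat R_1)-\hat\phi(R_1)]+\psi(R_1).$$
For the second, Taylor's formula gives $\sup_{R_j(W)}|\psi'|\le d_L/t+Ct$ for all small $t>0$. Optimizing over $t$ yields the order $d_L^{1/2}$. In addition, $\sup_W|\hat\phi'(\hat R_j)-\hat\phi'(R_j)|=O_P(\delta_L)$. Both $R_j$ and $\phi_0'(R_j)$ are bounded away from zero on $W$, so the result follows from (4).

## B Appendix: Proof of the Auxiliary Lemma

### B.1 Proof of Lemma A.1

Put $\epsilon=m^{-2}$ and $\delta=m^{-7}$. Take $m$ so large that $\max\{2Km,\ell_0\}\,\delta<\epsilon$.

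*Step 1: A band of regular values.* Divide $W$ into $m$ equal intervals. If one contains a point with $|w'|<1/m$, its image under $w$ has length at most $(K+1)\epsilon$. Consider the values within $3\epsilon$ of these images or of $w(a)$, $w(\bar a)$, $\min w$, or $\max w$. They have measure at most $(K+31)/m<\rho$. Choose $c\in w(W)$ outside this set.

The preimage of $[c-3\epsilon,c+3\epsilon]$ consists of disjoint intervals $E_1<\dots<E_N$ in the interior of $W$. Each is mapped monotonically onto the band, with $|w'|\ge1/m$. The sign of $w'$ alternates from one interval to the next, so $1\le N\le1+Km/2\le2Km$.

Let $z_i\in E_i$ solve $w(z_i)=c$, and put $E_i'=\{x\in E_i:|w(x)-c|\le2\epsilon\}$.

*Step 2: The maps shift the indices.* Let $g\in\{\sigma^{\pm1},\tau^{\pm1}\}$. At each endpoint of its domain, $w$ is within $\delta$ of $w(a)$ or $w(\bar a)$. Hence each $E_i'$ is either contained in $\operatorname{dom}g$ or disjoint from it.

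In the first case, (A.2) shows that $g(E_i')$ lies in a single interval $E_{i^*}$. It contains $z_{i^*}$, because $w\circ g-c$ changes sign on $E_i'$. It follows that $E_{i^*}'\subset\operatorname{dom}g^{-1}$, and that $g^{-1}$ sends the index $i^*$ back to $i$.

Thus each of $\sigma$ and $\tau$ induces an increasing bijection from an initial segment of $\{1,\dots,N\}$ onto a terminal segment. Write these bijections as $i\mapsto i+e$ for $i\le N-e$, and $i\mapsto i+e'$ for $i\le N-e'$, respectively.

If $e=0$, then $\sigma^k(z_1)\in E_1'$ for all $0\le k\le\ell_0$, contradicting the definition of $\ell_0$. Hence $e\ge1$, and likewise $e'\ge1$. By (A.1), every index satisfies $i\le N-e'$ or $i>e$. Therefore $e+e'\le N$.

*Step 3: The chain almost closes.* The interval $\{x\in E_{1+e'}:|w(x)-c|\le\epsilon\}$ has length at least $2\epsilon/K$. It therefore contains a multiple $x$ of $\epsilon/K$.

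Apply the maps of $\omega^{e,e'}$ to $x$ in turn. The value of $w$ changes by at most $N\delta<\epsilon$ in total. Each iterate consequently lies in the set $E_i'$ prescribed by the index rule, so the next map is defined there. The last iterate lies in $E_{1+e'}$, where $|w'|\ge1/m$. Hence
$$|\omega^{e,e'}(x)-x|\le mN\delta\le2Km^{-5}.$$
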